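\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F_2}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\eps}{\epsilon}
\newcommand{\rl}[1]{R^{lin}_{#1}}
\newcommand{\rc}[1]{R^{\rightarrow}_{#1}}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{$\F$-Sketches of Size Nearly Linear in the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every Boolean function $f\colon\F^n\to\{0,1\}$ with spectral norm $\|\hat f\|_1\le L$ has a randomized $\F$-sketch of size $O(L^2)$. This bound goes back to Grolmusz (1997) and is obtained by sampling characters in proportion to $|\hat f|$. We prove that $O(L\log^6L)$ samples suffice for every input, provided that they are decoded differently. The bound is independent of $n$ and optimal up to the logarithmic factor. It gives the same quadratic improvement for one-way and simultaneous protocols for XOR-functions, for streaming algorithms under XOR updates, and for the VC dimension of the translates of a set. The improvement is impossible for the approximate spectral norm and for general communication matrices.

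The proof combines the polynomial Freiman--Ruzsa theorem with a new inequality that bounds the dimension of the large spectrum of a Boolean function by its $\ell_1$ mass. This inequality also shows that a Boolean function of Fourier sparsity $s$ has Fourier dimension $O(L\log^2s)$.
\end{abstract}

\tableofcontents

\section{Introduction}

A linear sketch replaces a long vector by a few linear measurements, chosen before the vector is seen. Such measurements can be updated in a stream and added across machines, so one upper bound for sketches gives algorithms in many models. Kannan, Mossel and Yaroslavtsev~\cite{KMY16}, later joined by Sanyal~\cite{KMSY18}, began the systematic study of sketching Boolean functions over $\F$. A central theme of their work is how the Fourier spectrum of a function governs the size of its best sketch.

\begin{definition}[$\F$-sketching~\cite{KMY16}]
For $f\colon\F^n\to\{0,1\}$, let $\rl{\delta}(f)$ be the least $k$ for which there are random vectors $S_1,\dots,S_k\in\F^n$ and a decoder with the following property. For every $x$, given the vectors and the bits $S_1\cdot x,\dots,S_k\cdot x$, the decoder outputs $f(x)$ with probability at least $1-\delta$.\footnote{For constant error, a decoder that sees only the bits costs $O(\log n)$ more parities. Reduce to $O(n)$ possible sketches as in~\cite{N91}. Take $O(1)$ uniformly random parities, and record each of them together with its product with every bit of the index of the chosen sketch. For $x\ne0$ this reveals the index with high probability. If all the new parities vanish, output $f(0)$.}
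\end{definition}

The main general upper bound recorded in~\cite{KMY16} is \emph{$\ell_1$-sampling}, due to Bruck and Smolensky~\cite{BS92} and Grolmusz~\cite{G97} (see also~\cite{MO09}). If $S$ is drawn with probability $|\hat f(S)|/\|\hat f\|_1$, then $\|\hat f\|_1\sgn(\hat f(S))(-1)^{S\cdot x}$ is an unbiased estimate of $f(x)$. Averaging independent estimates gives
\[
\rl{1/3}(f)=O(\|\hat f\|_1^2).
\]
In the other direction, the address function needs sketches of size $\Omega(\|\hat f\|_1)$~\cite{KMY16}. To our knowledge no exponent below $2$ was known. Our main result shows that the correct exponent is $1$.

\begin{theorem}\label{thm:main}
Let $f\colon\F^n\to\{0,1\}$ satisfy $\|\hat f\|_1\le L$, where $L\ge2$, and let $0<\delta<1/2$. Then
\[
\rl{\delta}(f)=O\big(L\log^5L\cdot\log(L/\delta)\big).
\]
\end{theorem}

The sketch is still an $\ell_1$-sample. With so few samples the average above can have standard deviation close to $\sqrt L$, so the gain has to come from the decoder. Our decoder reads the sketch in rounds. In each round it selects a subspace of characters that carries substantial $\ell_1$ mass and reads only the samples in that subspace. Either these samples determine the value at $x$ of every character in the subspace, or they confine $x$ to a region where that part of the spectrum almost cancels. In both cases this part of the spectrum is never needed again. Hence a single non-adaptive sample serves all the rounds. We make no claim about the running time of the decoder.

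To find the subspaces we prove a structural result, Theorem~\ref{thm:spectrum}. It says that the Fourier coefficients above a threshold span a space whose dimension is at most, up to logarithms, the $\ell_1$ mass of the coefficients above a slightly lower threshold.

\subsection*{Previous work and our results}

\paragraph{Communication and streaming}
Theorem~\ref{thm:main} gives protocols for $f(x_1+\dots+x_k)$ in which each player sends one message of $\tilde O(L)$ bits to a referee. It also gives streaming algorithms that store $\tilde O(L)$ parities. The bound previously available in both models was $O(L^2)$. The same holds for the VC dimension of the family of translates of $f^{-1}(1)$. See Section~\ref{sec:comm}.

\paragraph{Fourier dimension and sparsity}
The size of the best deterministic sketch is the Fourier dimension $\dim(f)$. Sanyal~\cite{S15} proved that $\dim(f)=O(\sqrt s\log s)$ for functions of Fourier sparsity $s$, and Chakraborty et al.~\cite{CMM20} refined this for biased functions. With adaptive parity queries, Shpilka, Tal and Volk~\cite{STV14} obtained depth $O(L^2\log s)$, and Tsang, Wong, Xie and Zhang~\cite{TWXZ13} obtained depth $O(L\log s)$. We show that $\dim(f)=O(L\log^2s)$, so adaptivity can be removed from the last bound for one more logarithm. The spectral norm is always $O(\sqrt s)$ and can be much smaller. We also bound the approximate Fourier dimension of~\cite{KMY16}. See Section~\ref{sec:dim}.

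\paragraph{Tightness}
The address function shows that Theorem~\ref{thm:main} is optimal up to logarithms. By the lower bound of Chattopadhyay, Mande and Sherif~\cite{CMS20} for the sink function, even interactive protocols cannot do substantially better.

The quadratic bound holds in two more general settings. For sketches it holds with the approximate spectral norm. For one-way protocols it holds for all Boolean matrices with the factorization norm $\gamma_2$, which equals the spectral norm on XOR-functions (see~\cite{HH24}). Appendix~\ref{app:tight} shows that the exponent $2$ is necessary in both settings. So a proof of Theorem~\ref{thm:main} must use both exact Booleanity and the group structure.

\paragraph{Other previous work}
Green and Sanders~\cite{GS08} and Sanders~\cite{S19} write a Boolean function of spectral norm $L$ as a signed sum of indicators of subspaces. Their bounds on the number of terms are at least exponential in $L$ and do not give small sketches. We take from them the plan of removing the spectrum one subspace at a time, starting each step with the Balog--Szemer\'edi--Gowers theorem and a theorem of Freiman type. For the latter we use the result of Gowers, Green, Manners and Tao~\cite{GGMT25}.

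Several other ingredients have precedents. The identity $f^2=f$ was used to merge Fourier coefficients in~\cite{STV14,TWXZ13}, and merged cosets are the measure of progress in~\cite{S15}. Our potential function is a weighted relative of the doubling argument for two-query locally decodable codes~\cite{DS07}. Lemma~\ref{lem:riesz} is a Riesz product argument of a classical kind (compare~\cite{M82,IRRRY21}). Lemma~\ref{lem:isolate} uses the entropy proof~\cite{IMR14} of Chang's lemma~\cite{C02} and a spanning argument in the style of Karger~\cite{K98}.

\paragraph{Organization}
Section~\ref{sec:prelims} collects notation and cited results. Section~\ref{sec:uniform} proves the structural theorem, which already gives sketches under the uniform distribution. Section~\ref{sec:worst} proves Theorem~\ref{thm:main}, and Section~\ref{sec:apps} gives applications. Appendix~\ref{app:tight} contains the lower bounds.

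\section{Preliminaries}\label{sec:prelims}

We write $\log$ for the binary logarithm, $|x|$ for the Hamming weight of a vector, and $t_+=\max(t,0)$. Expectations over inputs are uniform.

\subsection{Communication complexity}
The XOR-function of $f$ is $f^+(x,y)=f(x+y)$. Its public-coin one-way complexity satisfies $\rc{\delta}(f^+)\le\rl{\delta}(f)$, since Bob can add the sketch of $y$ to the sketch of $x$.

\begin{fact}[Index~\cite{KNR99}]\label{fact:index}
If Alice holds an $N$-bit string and Bob holds a position in it, then a one-way protocol that gives Bob this bit with probability $2/3$ needs $\Omega(N)$ bits.
\end{fact}

\subsection{Fourier analysis}
We identify $S\in\F^n$ with the character $\chi_S(x)=(-1)^{S\cdot x}$. For $g\colon\F^n\to\R$ let $\hat g(S)=\E[g\chi_S]$, so that $\|g\|_2^2=\E[g^2]=\sum_S\hat g(S)^2$. We write
\[
\|\hat g\|_1=\sum_S|\hat g(S)|,\qquad
\|g\|_*=\sum_{S\ne0}|\hat g(S)|,\qquad
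\mass_g(V)=\sum_{S\in V\setminus\{0\}}|\hat g(S)|.
\]
The first quantity is the \emph{spectral norm}. It is submultiplicative, and it equals $1$ for the indicator of an affine subspace.

Let $V$ be a subspace of characters. A \emph{$V$-cell} is a set of inputs of the form $x+V^\perp$. We reserve the word \emph{coset} for sets of characters $C=S+V$, and we put
\[
g_C=\sum_{S\in C}\hat g(S)\chi_S .
\]
In particular $g_V(x)$ is the average of $g$ over the cell of $x$. We write $g_V(X)$ for its value on a cell $X$.

After choosing a base point $x_0$ in a cell $X$, we regard $g|_X$ as a function on the vector space $V^\perp$. The characters of this space are the cosets of $V$, and the coefficient of $g|_X$ at $C$ is $g_C(x_0)$. Its absolute value does not depend on $x_0$ and is at most $\sum_{S\in C}|\hat g(S)|$. Thus restriction increases neither the spectral norm nor $\|\cdot\|_*$.

If $g$ is $\{0,1\}$-valued, $\alpha=g_V$ and $h=g-\alpha$, then a computation on each cell gives
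\begin{equation}\label{eq:moments}
(h^2)_V=\alpha(1-\alpha),\qquad
(|h|)_V=2\alpha(1-\alpha),\qquad
(h^3)_V=\alpha(1-\alpha)(1-2\alpha).
\end{equation}

\subsection{Additive combinatorics}

\begin{fact}[Balog--Szemer\'edi--Gowers, see~\cite{TV06}]\label{fact:bsg}
Let $M\ge2$. If a nonempty set $T\subseteq\F^n$ has at least $|T|^3/M$ solutions to $t_1+t_2=t_3+t_4$, then some $T'\subseteq T$ satisfies $|T'|\ge M^{-O(1)}|T|$ and $|T'+T'|\le M^{O(1)}|T'|$.
\end{fact}

\begin{fact}[Polynomial Freiman--Ruzsa~\cite{GGMT25}]\label{fact:pfr}
If $T\subseteq\F^n$ is nonempty and $|T+T|\le M|T|$, then $T$ is covered by at most $2M^{12}$ translates of a subspace of size at most $|T|$.
\end{fact}

We use these facts only through the following standard consequence.

\begin{lemma}\label{lem:affine}
There is an absolute constant $c_0$ with the following property. If $T\ne\emptyset$ and $g=1_T$ has $\|\hat g\|_1\le L$, where $L\ge2$, then some affine subspace $W$ satisfies $|W|\le|T|$ and $|T\cap W|\ge L^{-c_0}|T|$.
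\end{lemma}
\begin{proof}
By H\"older's inequality, $|T|/2^n=\sum_S\hat g(S)^2\le L^{2/3}(\sum_S\hat g(S)^4)^{1/3}$. The number of solutions to $t_1+t_2=t_3+t_4$ in $T$ is therefore $2^{3n}\sum_S\hat g(S)^4\ge|T|^3/L^2$. Apply Fact~\ref{fact:bsg}, then apply Fact~\ref{fact:pfr} to $T'$, and take the translate containing the most elements of $T'$.
\end{proof}

\section{The large spectrum and the uniform distribution}\label{sec:uniform}

For $\eta>0$, the $\ell_1$ mass of $g$ above the threshold $\eta$ is
\[
m_g(\eta)=\sum_{S\ne0\,:\,|\hat g(S)|\ge\eta}|\hat g(S)|.
\]
The next theorem bounds a dimension by this mass. For Section~\ref{sec:worst} it is essential that the bound involves $m_g(\eta)$ rather than the full spectral norm, which may be much larger.

\begin{theorem}\label{thm:spectrum}
Let $g\colon\F^n\to\{0,1\}$ satisfy $\|\hat g\|_1\le L$, where $L\ge2$. Let $0<\eta\le1$ and $K=576L^3$. There is a subspace $V$ such that:
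\begin{enumerate}
\item $\dim V=O\big(m_g(\eta)\log^2(L/\eta)\big)$;
\item $\|g-g_V\|_2^2\le K\eta$;
\item $V$ contains every $S$ with $|\hat g(S)|>2K\eta$.
\end{enumerate}
\end{theorem}

We build $V$ step by step, with one argument for cells on which $g$ is roughly balanced and another for cells on which it is biased. The first argument uses only that $g$ is bounded, and rests on two lemmas.

\begin{lemma}\label{lem:riesz}
Let $g\colon\F^n\to[0,1]$ satisfy $\|\hat g\|_1\le L$, where $L\ge2$. Every linearly independent set $\Lambda$ satisfies $\sum_{S\in\Lambda}|\hat g(S)|\le4\log L$.
\end{lemma}
\begin{proof}
Choose signs $\sigma_S$ with $\sigma_S\hat g(S)=|\hat g(S)|$, and consider the polynomial
\[
P(t)=\E\Big[g\prod_{S\in\Lambda}(1+t\sigma_S\chi_S)\Big]=\sum_kp_kt^k .
\]
For $|t|\le1$ the product is a probability density, so $0\le P(t)\le1$. Distinct subsets of $\Lambda$ have distinct sums, so $\sum_k|p_k|\le L$. The quantity to be bounded is $p_1$.

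Truncate $P$ at degree $d=\lceil\log L\rceil$. On $[-\frac12,\frac12]$ this changes $P$ by at most $L2^{-d-1}\le\frac12$, so the truncation $P_d$ satisfies $|P_d-\frac12|\le1$ there. Bernstein's inequality states that $|q'(0)|\le d\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $d$. After rescaling it gives $p_1\le2d\le4\log L$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $g$ be as in Lemma~\ref{lem:riesz}, and let $p$ be any distribution on characters. If $U$ is the span of $k$ independent samples from $p$, then
\[
\E_U\sum_{S\notin U}p(S)|\hat g(S)|\le\frac{4\log L}{k}.
\]
\end{lemma}
\begin{proof}
Let the samples be $S_1,\dots,S_k$ and put $U_i=\spn(S_1,\dots,S_i)$. The samples with $S_i\notin U_{i-1}$ are linearly independent. Taking expectations in Lemma~\ref{lem:riesz} gives
\[
4\log L\ge\sum_{i=1}^k\E\sum_{S\notin U_{i-1}}p(S)|\hat g(S)|\ge k\,\E\sum_{S\notin U}p(S)|\hat g(S)|.\qedhere
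\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Put $m=m_g(\eta)$ and $\lambda=\ln(eL/\eta)$. Write $g=\hat g(0)+a+b$, where $a$ consists of the nonconstant terms with $|\hat g(S)|\ge\eta$. Then $\|\hat a\|_1=m$ and $\|b\|_2^2\le\eta L$.

For a subspace $V$ and a coset $C$ of $V$, define
\[
v(V)=\|g-g_V\|_2^2,\qquad w(C)=\sum_{S\in C}|\hat a(S)|,\qquad
\Psi(V)=\sum_{S\notin V,\ \hat a(S)\ne0}\hat a(S)^2\ln\frac{eL}{w(S+V)} .
\]
Neither $v$ nor $\Psi$ increases when $V$ grows. Every logarithm in $\Psi$ lies in $[1,\lambda]$, so
\begin{equation}\label{eq:psi}
v(V)-\eta L\le\Psi(V)\le\lambda v(V).
\end{equation}

Start with $V=\{0\}$ and enlarge $V$ as long as $v=v(V)>K\eta$. Note that this condition forces $m>0$. Let $\alpha=g_V$ and $h=g-\alpha$, so that $v=\E[\alpha(1-\alpha)]$. Call a cell \emph{balanced} if $\alpha\in[\frac14,\frac34]$ on it.

\medskip
\textbf{Case 1.} \emph{Balanced cells contribute at least $v/2$ to $\E[\alpha(1-\alpha)]$.}

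Let $V'$ be spanned by $V$ and $k=\lceil256\,m\log L\rceil$ independent samples from $|\hat a|/m$. Fix a balanced cell $X$. Lemma~\ref{lem:sample}, applied to $g|_X$ with $p(C)=w(C)/m$, shows that on $X$
\begin{equation}\label{eq:balanced}
\E_{V'}\sum_{C\not\subseteq V'}w(C)|g_C|\le\frac1{64}.
\end{equation}
For $C\ne V$ we have $|g_C|\le w(C)+|b_C|$. Multiplying by $|g_C|$ and using $2|b_Cg_C|\le b_C^2+g_C^2$ gives $g_C^2\le2w(C)|g_C|+b_C^2$. By Parseval's identity on $X$, and since $\alpha(1-\alpha)\ge3/16$ there,
\[
\E_{V'}\E_X(g-g_{V'})^2\le\frac1{32}+\E_Xb^2\le\frac{\alpha(1-\alpha)}6+\E_Xb^2 .
\]
On the other cells the mean squared error does not increase. Hence some choice of $V'$ satisfies
\[
v(V')\le v-\frac56\cdot\frac v2+\eta L\le\frac23v .
\]
We move to this $V'$. In this case $m\ge1/64$. Otherwise, as $|g_C|\le1$, inequality~\eqref{eq:balanced} would hold with $V'=V$, and we would get $v\le2v/3$. So the step adds $O(m\log L)$ dimensions.

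\medskip
\textbf{Case 2.} \emph{The other cells contribute at least $v/2$.}

On these cells $|1-2\alpha|\ge\frac12$, so~\eqref{eq:moments} gives $\E|(h^3)_V|\ge v/4$. Write $h=a'+b'$ with $a'=a-a_V$ and $b'=b-b_V$. Both $|h|$ and $|a'|$ are at most $L$, and $\|a'\|_2\le\|h\|_2=\sqrt v$. Therefore
\[
\E|h^3-a'^3|\le\frac32\E\big[|b'|(h^2+a'^2)\big]\le3L\|b'\|_2\sqrt v\le3\sqrt{\eta L^3v}\le\frac v8,
\]
and so $\E|(a'^3)_V|\ge v/8$.

A \emph{triangle} is an unordered triple $\{A,B,C\}$ of cosets other than $V$, each of positive weight $w$, with $A+B+C=V$. Three such cosets are necessarily distinct. We always let $C$ denote one of smallest weight. Expanding the cube gives $(a'^3)_V=6\sum a_Aa_Ba_C$, where the sum is over triangles. Since $|a_C|\le w(C)$ pointwise, Cauchy--Schwarz yields
\begin{equation}\label{eq:triangles}
\sum_{\text{triangles}}w(C)\,\|a_A\|_2\|a_B\|_2\ge\frac v{48}.
\end{equation}

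For a coset $D\ne V$ let $\Delta(D)=\Psi(V)-\Psi(V\cup D)$. Passing to the subspace $V\cup D$ merges each coset $B$ with $B+D$. Hence
\[
\Delta(D)\ge\sum_{B\notin\{V,D\},\ w(B)>0}\|a_B\|_2^2\,\ln\Big(1+\frac{w(B+D)}{w(B)}\Big).
\]
Substitute this into $\sum_{D\neq V}w(D)\Delta(D)$. For each triangle, keep only the two terms in which the lightest coset plays the role of $B+D$. Since $\ln(1+t)\ge t/2$ on $[0,1]$, these two terms add up to at least
\[
\frac{w(C)}2\left(\frac{w(A)}{w(B)}\|a_B\|_2^2+\frac{w(B)}{w(A)}\|a_A\|_2^2\right)\ge w(C)\,\|a_A\|_2\|a_B\|_2 .
\]
By~\eqref{eq:triangles} we get $\sum_{D\ne V}w(D)\Delta(D)\ge v/48$. The weights sum to at most $m$, so by~\eqref{eq:psi} some $D$ satisfies
\[
\Delta(D)\ge\frac v{48m}\ge\frac{\Psi(V)}{48m\lambda}.
\]
We move to $V\cup D$, which adds one dimension. Since $0<\Delta(D)\le\Psi(V)$, this case can occur only if $48m\lambda\ge1$.

\medskip
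\textbf{Counting the steps.} Each step of Case~1 multiplies $v$ by at most $2/3$, so there are $O(\lambda)$ of them. Before any step, \eqref{eq:psi} gives $\eta\le\Psi\le\lambda$. So if Case~2 occurs at all, it occurs at most $1+48m\lambda\ln(\lambda/\eta)=O(m\lambda^2)$ times. This proves Parts~1 and~2.

For Part~3, let $V$ be the final subspace and $S\notin V$. By~\eqref{eq:moments},
\[
|\hat g(S)|=|\hat h(S)|\le\E|h|=2v(V)\le2K\eta .\qedhere
\]
\end{proof}

Choosing a threshold at which the mass grows slowly gives a subspace with large mass per dimension.

\begin{corollary}\label{cor:dense}
Fix $c>0$. Let $g$ be as in Theorem~\ref{thm:spectrum}, and suppose that $|\hat g(S)|\ge L^{-c}$ for some $S\ne0$. Then there is a subspace $U\ne\{0\}$ with $\mass_g(U)=\Omega_c(\dim U/\log^4L)$.
\end{corollary}
\begin{proof}
Let $\eta_i=L^{-c}(4K)^{-i}$. All the numbers $m_g(\eta_i)$ lie in $[L^{-c},L]$, so $m_g(\eta_{i+1})\le2m_g(\eta_i)$ for some $0\le i\le(c+1)\log L$. Let $U$ be the subspace given by Theorem~\ref{thm:spectrum} for $\eta_{i+1}$. Part~3 gives $\mass_g(U)\ge m_g(\eta_i)>0$. Since $\log(L/\eta_{i+1})=O_c(\log^2L)$, Part~1 gives $\dim U=O_c(m_g(\eta_i)\log^4L)$.
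\end{proof}

\section{$\F$-sketching for worst-case inputs}\label{sec:worst}

Theorem~\ref{thm:spectrum} approximates a function on most inputs. To handle every input we must also deal with functions whose support is exponentially small. For these the relevant subspace of characters may have enormous dimension, and a sample will not span it. Instead the sample serves as a hash function that separates the input from the cells where the function is concentrated.

\subsection{Isolating the cell of the input}

Given weights $u(S)\ge0$, a \emph{sample of rate $\tau$ from $u$} is a random set containing each $S$ independently with probability $1-e^{-\tau u(S)}$. Equivalently, each $S$ arrives according to an independent Poisson process of rate $u(S)$, and we take all arrivals up to time $\tau$. For $R\subseteq V$, a $V$-cell \emph{agrees with $x$ on $R$} if every character in $R$ has the same value on the cell as at $x$.

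\begin{lemma}\label{lem:isolate}
For every sufficiently large $L$ there is $\kappa=\Theta(\log^{-5}L)$ with the following property. Let $g\colon\F^n\to\{0,1\}$ satisfy $\|\hat g\|_1\le L$ and $0<\E g\le\frac12$. Then there is a subspace $V$ with $\mass_g(V)\ge\kappa$ for which the following holds.

Let $u$ be nonnegative weights on $V$ such that
\begin{equation}\label{eq:deficit}
\sum_{S\in V\setminus\{0\}}\big(|\hat g(S)|-u(S)\big)_+\le\frac\kappa{12},
\end{equation}
and let $R$ be a sample of rate $\tau\ge12/\kappa$ from $u$. For every $x$, with probability at least $1-7L^3e^{-\kappa\tau/12}$,
\begin{equation}\label{eq:isolated}
\sum_Yg_V(Y)<L^{-3},
\end{equation}
where the sum is over the $V$-cells that agree with $x$ on $R$ but do not contain $x$.
\end{lemma}

\begin{proof}
Let $\beta=\E g$. Every Fourier coefficient of $g$ has absolute value at most $\beta$.

\medskip
\textbf{Step 1: a subspace with large mass.}
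We claim that, for some $\kappa_0=\Theta(\log^{-4}L)$ depending only on $L$, there are a subspace $V_1$ and an integer $k\ge1$ such that
\begin{equation}\label{eq:candidate}
\mass_g(V_1)\ge\kappa_0k,\qquad\dim V_1\le\log(1/\beta)+c_0\log L+k .
\end{equation}
Take the affine subspace $W$ from Lemma~\ref{lem:affine}. It is a $V_0$-cell for a subspace with $\dim V_0\le\log(1/\beta)+c_0\log L$, and the average of $g$ on $W$ is at least $L^{-c_0}$.

If this average is at least $3/4$, then $\mass_g(V_0)\ge3/4-\beta\ge1/4$. We take $V_1=V_0$ and $k=1$.

Otherwise $g|_W$ has variance at least $L^{-c_0}/4$. Its spectral norm is at most $L$, so it has a nonconstant coefficient of magnitude at least $L^{-c_0-1}/4\ge L^{-c_0-3}$. Corollary~\ref{cor:dense} gives a subspace $U$ of characters of $W$, of dimension $k\ge1$, on which $g|_W$ has mass at least $\kappa_0k$. Let $V_1$ be the union of the cosets of $V_0$ that make up $U$. Each coefficient of $g|_W$ is bounded by the $\ell_1$ mass of $g$ on the corresponding coset, so~\eqref{eq:candidate} follows.

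\medskip
\textbf{Step 2: an extremal subspace.}
Put
\[
\kappa=\frac{\kappa_0}{2(c_0+3)\log L},\qquad d_0=\max\Big(0,\Big\lfloor\log\frac1{\beta L}\Big\rfloor\Big).
\]
Since $L$ is large, $\kappa\ge24/L$. A subspace of dimension at most $d_0$ has mass at most $\beta(2^{d_0}-1)\le1/L$. In particular $\dim V_1>d_0$. Among all subspaces of dimension at least $d_0$, choose $V$ to maximize
\[
\mass_g(V)-\kappa(\dim V-d_0).
\]
By~\eqref{eq:candidate}, $\dim V_1-d_0\le(c_0+2)\log L+k\le(c_0+3)k\log L$. So the maximum is at least $\kappa_0/2>1/L$. Writing $m=\mass_g(V)$ and $j=\dim V-d_0$, we conclude that
\begin{equation}\label{eq:params}
1\le j\le L^2,\qquad m\ge\kappa j,\qquad\sum_{V\text{-cells }Y}g_V(Y)=\beta2^{d_0+j}\le2^j .
\end{equation}
Moreover, every subspace $V'\subseteq V$ of codimension $r$ in $V$ satisfies
\begin{equation}\label{eq:expansion}
\mass_g(V)-\mass_g(V')\ge\kappa\min(r,j).
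\end{equation}
For $r\le j$ this follows from the maximality of $V$. For $r>j$, first enlarge $V'$ to codimension $j$.

\medskip
\textbf{Step 3: near directions span a small space.}
The difference of two cells is an element $z$ of $\F^n/V^\perp$, the dual space of $V$. Call $z$ \emph{near} if
\[
\sum_{S\in V\,:\,S\cdot z=1}|\hat g(S)|\le\frac m4,
\]
and \emph{far} otherwise. Let $Z$ be the span of the near elements. We claim that $\dim Z\le6j$.

If $d_0=0$, then $\dim Z\le\dim V=j$. Suppose that $d_0>0$, and draw $S\in V\setminus\{0\}$ with probability $|\hat g(S)|/m$. Each probability is at most $\beta/m\le\beta L$, so the entropy of $S$ is at least $\log(1/(\beta L))\ge d_0$.

Now choose a basis of $Z$ consisting of near elements and extend it to a basis of $\F^n/V^\perp$. The inner products of $S$ with this basis determine $S$. For a near element the inner product equals $1$ with probability at most $1/4$, so its entropy is less than $5/6$. By subadditivity,
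\[
d_0\le H(S)\le\dim V-\tfrac16\dim Z,
\]
which proves the claim.

\medskip
\textbf{Step 4: sampling.}
Run the Poisson processes, and let $Z_t$ be the subspace of $Z$ orthogonal to all arrivals up to time $t$. Suppose that $\dim Z_t=r\ge1$. The characters in $V$ that vanish on $Z_t$ form a subspace of codimension $r$. By~\eqref{eq:deficit}, \eqref{eq:expansion} and $r\le6j$, the other characters have total $u$-weight at least $\kappa r/6-\kappa/12\ge\kappa r/12$. An arrival of any of them lowers $\dim Z_t$ by one. Hence $\frac d{dt}\E[\dim Z_t]\le-\frac\kappa{12}\E[\dim Z_t]$, and
\[
\Pr[Z_\tau\ne\{0\}]\le6j\,e^{-\kappa\tau/12}\le6L^2e^{-\kappa\tau/12}.
\]
If $Z_\tau=\{0\}$, then every cell in the sum~\eqref{eq:isolated} differs from the cell of $x$ by a far element.

For a far element $z$, the characters with $S\cdot z=1$ have $u$-weight at least $m/4-\kappa/12\ge\kappa j/6$. The corresponding cell therefore agrees with $x$ on $R$ with probability at most $e^{-\kappa\tau j/6}$. By~\eqref{eq:params}, the expected contribution of all such cells to~\eqref{eq:isolated} is at most
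\[
\big(2e^{-\kappa\tau/6}\big)^j\le e^{-\kappa\tau/12}.
\]
By Markov's inequality this contribution reaches $L^{-3}$ with probability at most $L^3e^{-\kappa\tau/12}$. Adding the two failure probabilities completes the proof.
\end{proof}

\subsection{The sketch and its decoder}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After increasing $L$ by a constant, we may assume that $f$ and $1-f$ both have spectral norm at most $L$, and that Lemma~\ref{lem:isolate} applies with $\kappa\ge24/L$.

\medskip
\textbf{The sketch.}
Let $R$ be a sample from $|\hat f|$ of rate
\[
\tau=\frac{12}\kappa\ln\frac{14L^5}\delta=O\big(\log^5L\cdot\log(L/\delta)\big).
\]
The sketch consists of the bits $S\cdot x$ for $S\in R$. We have $\E|R|\le\tau L$, so by a Chernoff bound $|R|>6\tau L$ with probability at most $2^{-6\tau L}\le\delta/2$. In that event we discard the sketch and count an error. It remains to decode an unrestricted sample $R$ with error at most $\delta/2$.

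\medskip
\textbf{The decoder.}
The decoder maintains an affine subspace $X$ of inputs and a set $Q$ of \emph{unread} characters. Initially both are $\F^n$. A round proceeds as follows, with all choices made by fixed rules.
\begin{enumerate}
\item If $f$ is constant on $X$, output this constant.
\item Let $g$ be one of $f|_X$ and $1-f|_X$ that has average at most $\frac12$. Let $V$ be the subspace of characters of $X$ given by Lemma~\ref{lem:isolate} for $g$. Let $\tilde V\subseteq\F^n$ be the union of the cosets that make up $V$. The $V$-cells of $X$ are exactly the $\tilde V$-cells contained in $X$.
\item Read $R\cap Q\cap\tilde V$ and the corresponding bits of the sketch. Let $X'$ be the set of points of $X$ consistent with these bits. It is a union of $V$-cells.
\item If $X'$ contains a cell $Y$ with $g_V(Y)\ge L^{-3}$, replace $X$ by $Y$. Otherwise replace $X$ by $X'$. In both cases replace $Q$ by $Q\setminus\tilde V$.
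\end{enumerate}
The decoder gives up if $X$ becomes empty or after $L^2$ rounds.

\medskip
\textbf{The invariant.}
Fix the input $x$. Let $\phi=\sum_{S\notin Q}\hat f(S)\chi_S$ be the part of $f$ on the characters that have been read. We show that, with high probability, after $t$ rounds
\begin{equation}\label{eq:invariant}
x\in X\qquad\text{and}\qquad\big\|\phi|_X\big\|_*\le\frac{2t}{L^3}.
\end{equation}
This holds for $t=0$. Condition on a history of $t<L^2$ rounds after which it holds, and suppose that $f$ is not constant on $X$. The history depends only on which characters outside $Q$ belong to $R$. So $R\cap Q$ still has its original distribution.

Each character of $X$ is a coset $C\subseteq\F^n$. Give it the weight $u(C)=\sum_{S\in C\cap Q}|\hat f(S)|$. The characters $C\in V$ that meet $R\cap Q$ then form a sample of rate $\tau$ from $u$. The coefficient of $(f-\phi)|_X$ at $C$ has magnitude at most $u(C)$, and the nonconstant coefficients of $g$ and $f|_X$ have equal magnitudes. Therefore
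\[
\sum_{C\in V\setminus\{0\}}\big(|\hat g(C)|-u(C)\big)_+\le\big\|\phi|_X\big\|_*\le\frac2L\le\frac\kappa{12}.
\]
Thus Lemma~\ref{lem:isolate} applies, and~\eqref{eq:isolated} holds except with probability $7L^3e^{-\kappa\tau/12}=\delta/(2L^2)$. Assume that it holds, and let $X''$ be the affine subspace chosen in step~4.

If step~4 chooses a cell $Y$, then by~\eqref{eq:isolated} it is the cell of $x$. The function $f_{\tilde V}$ is constant on it.

Otherwise $X''=X'$, which contains $x$. The value of $g_V$ on the cell of $x$ is less than $L^{-3}$, and by~\eqref{eq:isolated} its values on the other cells of $X'$ sum to less than $L^{-3}$. The indicator of a cell has spectral norm $1$, so $g_V|_{X'}$ has spectral norm less than $2L^{-3}$. On $X$, the function $f_{\tilde V}$ equals $g_V$ or $1-g_V$.

In both cases, then,
\[
x\in X''\qquad\text{and}\qquad\big\|f_{\tilde V}|_{X''}\big\|_*\le2L^{-3}.
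\]
After the round, the part of $f$ on the read characters is $(\phi-\phi_{\tilde V})+f_{\tilde V}$. On $X$, the first summand is obtained from $\phi|_X$ by deleting the coefficients in $V$. Neither this deletion nor the restriction to $X''$ increases $\|\cdot\|_*$. This proves~\eqref{eq:invariant} for $t+1$.

\medskip
\textbf{Termination.}
A round that starts with~\eqref{eq:invariant} and does not stop in step~1 lowers $\sum_{S\in Q}|\hat f(S)|$ by
\[
\sum_{C\in V}u(C)\ge\mass_g(V)-\frac\kappa{12}\ge\frac\kappa2 .
\]
So there are at most $2L/\kappa\le L^2/12$ such rounds. By a union bound, with probability at least $1-\delta/2$ the invariant holds throughout. In that event the decoder stops in step~1 with $x\in X$ and outputs $f(x)$.
\end{proof}

\section{Applications}\label{sec:apps}

Throughout this section $f\colon\F^n\to\{0,1\}$ satisfies $\|\hat f\|_1\le L$, where $L\ge2$.

\subsection{Communication, streaming and VC dimension}\label{sec:comm}

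\begin{corollary}
Each of the following quantities is $O(L\log^6L)$.
\begin{enumerate}
\item The message length per player needed to compute $f(x_1+\dots+x_k)$ with error $1/3$, for any $k$, when the players send simultaneous messages to a referee and all parties share randomness.
\item The memory, apart from the random seed, needed by a non-uniform algorithm to compute $f$ with error $1/3$ after an arbitrary stream of XOR updates.
\item The VC dimension of the family $\{f^{-1}(1)+x:x\in\F^n\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The sketch of a sum is the sum of the sketches, so Parts~1 and~2 follow from Theorem~\ref{thm:main}. For Part~3, suppose that $y_1,\dots,y_N$ are shattered. Alice can encode any $N$-bit string by an $x$ for which $f(x+y_i)$ is its $i$-th bit. Fact~\ref{fact:index} then gives $N=O(\rc{1/3}(f^+))=O(\rl{1/3}(f))$.
\end{proof}

\subsection{Fourier dimension and sparsity}\label{sec:dim}

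Let $F=1-2f$. The approximate Fourier dimension $\dim_{1-\eps}(F)$ of~\cite{KMY16} is the least dimension of a subspace $V$ with $\sum_{S\in V}\hat F(S)^2\ge1-\eps$. For $\eps=0$ it is the Fourier dimension $\dim(f)$.

\begin{corollary}
For $0<\eps<1$ we have $\dim_{1-\eps}(F)=O(L\log^2(L/\eps))$. If $F$ has $s\ge2$ nonzero Fourier coefficients, then $\dim(f)=O(L\log^2s)$.
\end{corollary}
\begin{proof}
We have $\sum_{S\notin V}\hat F(S)^2=4\|f-f_V\|_2^2$, so the first claim is Theorem~\ref{thm:spectrum} with $\eta=\eps/(4K)$.

For the second claim we may assume $L\le s$, since $\|\hat f\|_1\le\sqrt s$ by Cauchy--Schwarz. Every nonzero coefficient of a $\pm1$-valued function of sparsity $s$ has magnitude at least $1/s$~\cite{GOSSW11}. Hence $\dim(f)=\dim_{1-\eps}(F)$ for $\eps=1/(2s^2)$.
\end{proof}

\appendix

\section{Tightness of Theorem~\ref{thm:main}}\label{app:tight}

\subsection{Dependence on the spectral norm}
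The address function $Add_N(i,y)=y_i$, where $i\in\F^{\log N}$ and $y\in\F^N$, is a sum of $N$ indicators of affine subspaces. Its spectral norm is therefore at most $N$. Its XOR-function contains the index problem, so $\rl{1/3}(Add_N)=\Omega(N)$ by Fact~\ref{fact:index} (see also~\cite{KMY16}). We do not know which power of $\log L$, if any, is needed in Theorem~\ref{thm:main}.

\subsection{General matrices}
The entries of the index matrix are the inner products $\langle y,e_i\rangle$ for $y\in\{0,1\}^N$, so its $\gamma_2$ norm is at most $\sqrt N$. Its one-way complexity is $\Omega(N)$. Hence one-way complexity can be quadratic in $\gamma_2$ for Boolean matrices that are not XOR-functions.

\subsection{Approximate spectral norm}
The $O(L^2)$ bound applies whenever $f$ is pointwise close to a real function of spectral norm $L$. Under this weaker hypothesis it is optimal, even for total functions.

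\begin{proposition}
For every odd $N$ there are a Boolean function $f$ and a real function $g$ such that $\|f-g\|_\infty\le1/3$, $\|\hat g\|_1=O(\sqrt N)$ and $\rl{1/3}(f)\ge\rc{1/3}(f^+)=\Omega(N)$.
\end{proposition}
\begin{proof}
An input is a pair $(a,b)$ of vectors over $\F$. The coordinates of $a$ are indexed by $i\in\{1,\dots,N\}$ and those of $b$ by $t\in\{\pm1\}^N$. Set $f(a,b)=1$ exactly when $a=e_i$ and $b=e_t$ for some $i,t$ with $t_i=1$. Giving $(0,e_t)$ to Alice and $(e_i,0)$ to Bob embeds the index problem, which proves the lower bound.

For uniform $\sigma\in\{\pm1\}^N$, let $\gamma=\Theta(1/\sqrt N)$ be the probability that flipping a given coordinate changes the majority of $\sigma$. Define
\[
\psi(a,b)=\frac1\gamma\,\E_\sigma\Big[\prod_{i\,:\,a_i=1}\sigma_i\prod_{t\,:\,b_t=1}\sgn\langle t,\sigma\rangle\Big].
\]
For fixed $\sigma$ the bracket is a character of $(a,b)$, so $\|\hat\psi\|_1\le1/\gamma$. If $a_i=1$, pair each $\sigma$ with the vector obtained by flipping $\sigma_i$. A pair contributes only if the flip changes one of the $|b|$ majorities. This shows that $\psi(e_i,e_t)=t_i$, and that $|\psi(a,b)|\le|b|$ whenever $a\ne0$.

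We suppress the remaining inputs with the usual Riesz product cutoff~\cite{M82,CHZZ24}. Let $q(0)=0$ and $q(z)=5^{1-|z|}$ for $z\ne0$. The function $z\mapsto5^{-|z|}$ is an average of characters, so $\|\hat q\|_1\le10$. Put
\[
g(a,b)=q(a)\,q(b)\,\frac{1+\psi(a,b)}2 .
\]
Then $\|\hat g\|_1=O(\sqrt N)$. We have $g=f$ if $a=0$, if $b=0$, or if $|a|=|b|=1$. On every other input $f=0$ and $|g|\le5^{2-|a|-|b|}(1+|b|)/2\le3/10$.
\end{proof}

\end{document}
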